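# Corruption-Tolerant Policy Learning on Every Instance: A Sharp Threshold at Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a policy can be learned in a discounted Markov decision process whose heavy-tailed rewards are each corrupted with probability $\varepsilon<1/2$. Existing guarantees bound the worst-case error in the optimal $Q$-function. We compare instead with $\mathrm{OPT}$, the smallest loss that any learner can guarantee on the instance at hand, which can be zero. We give a polynomial-time algorithm that learns from a single trajectory and attains $2\,\mathrm{OPT}$ on every instance, up to vanishing terms. With unlimited computation, polynomially many samples give the factor $1$. Our main result is that no polynomial-time learner attains any factor below $2$, for any corruption level and discount factor, unless $\mathsf{NP}=\mathsf{RP}$. The proof also shows that the classical midpoint rule is an optimal approximation algorithm for interval min–max regret linear programming. If next states are corrupted too, the factor $1$ remains statistically attainable, but no factor polynomial in the number of states is attainable efficiently.

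## 1 Introduction

A reinforcement learning (RL) agent improves its policy from feedback, and in practice some of that feedback is wrong. Maity and Mitra [1] model this by letting an adversary replace each reward with probability $\varepsilon$. Clean rewards are only assumed to have variance at most $\bar\sigma^2$. They estimate the optimal state-action value function $Q^*$ from one trajectory, and show that an error of order $\bar\sigma\sqrt\varepsilon/(1-\gamma)$ is unavoidable, where $\gamma$ is the discount factor. Their follow-up [2] attains this order and also treats corrupted next states.

The purpose of estimating $Q^*$ is to act, and these results leave the quality of the actions largely open. The lower bound of [1] uses a single action, so every learner there acts optimally. Conversely, there are instances where the data determine the optimal policy exactly, yet the algorithms of [1, 2] lose order $\bar\sigma\sqrt\varepsilon/(1-\gamma)$ with unlimited data. We therefore ask: (i) *On a given corrupted environment, how good a policy can be learned?* (ii) *How close to that can an efficient algorithm get?* Our contributions are as follows.

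• **The Limit on Each Instance.** We identify the smallest loss $\mathrm{OPT}$ that can be guaranteed on each instance, and approach it with polynomially many samples (Theorem 2).

• **An Efficient Algorithm within Factor Two.** Our algorithm `Mid-Q` attains $2\,\mathrm{OPT}$ in the limit, for every $\varepsilon<1/2$. Its additive statistical error has the rate of uncorrupted RL (Theorem 1).

• **Factor Two Is Optimal.** No efficient learner attains $(2-\eta)\,\mathrm{OPT}$ for any $\eta>0$, unless $\mathsf{NP}=\mathsf{RP}$ (Theorem 3). This holds even if the transitions and the laws of the observed rewards are known.

• **Corrupted States Are Much Harder.** With corrupted next states, no polynomial factor is efficiently attainable, under the same assumption. The factor $2$ survives up to a second-order additive term (Theorem 4).

**Summary.** Corruption separates statistical from computational optimality already in tabular RL. For corrupted rewards, we determine the gap exactly.

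**Related Work.** The estimators in [1, 2] build on the trimmed mean of Lugosi and Mendelson [3]. Describing all means consistent with a contaminated law goes back to Horowitz and Manski [4], and choosing decisions by minimax regret over such a set to Manski [5]. The inequality behind our factor $2$ is due to Kasperski and Zieliński [6], and to Conde [7] in general form. Our contribution on the algorithmic side is the finite-sample theory.

Exact minimization of regret is known to be NP-hard for linear programs [8] and for uncertain MDPs [9]. Norm maximization over polytopes, which is related to *evaluating* regret, is hard to approximate [10]. To our knowledge, no constant-factor hardness was known for *finding* a low-regret solution under interval uncertainty in either setting.

## 2 Background and Problem Formulation

Consider a finite MDP with state-action pairs $\mathcal X=\mathcal S\times\mathcal A$, kernel $P$, discount $\gamma$ and start state $s_0$. Put $H=1/(1-\gamma)$. Each visit to $x\in\mathcal X$ produces an independent clean reward from a law $\mathcal R_x$ with mean $R(x)$ and variance at most $\bar\sigma^2$. Policies are stationary and may be randomized. The value of $\pi$ is $J(\pi)=\langle d^\pi,R\rangle$, where $d^\pi$ is its discounted occupancy measure, of total mass $H$. These measures form a polytope with an explicit linear description. We write
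$$\mathrm{Loss}(\pi)=\max_{\pi'}J(\pi')-J(\pi).$$

**Corrupted Reward Model.** As in [1], the learner observes one trajectory of a behavior policy $\mu$ with full support. Each reward is independently replaced, with probability $\varepsilon\in(0,1/2)$, by a value that may depend on the history. The learner knows $\varepsilon$, $\bar\sigma$ and $\gamma$. It is given no bound on $\bar R=\|R\|_\infty$.

**Assumption 1.** The chain induced by $\mu$ on $\mathcal X$ is irreducible and aperiodic. Its smallest stationary probability is $\lambda_{\min}$ and its mixing time is $t_{\rm mix}$.

**The Benchmark.** An attack is *stationary* if it draws its values at $x$ independently from a fixed law $\mathcal Q_x$. The observed rewards then have law $G_x=(1-\varepsilon)\mathcal R_x+\varepsilon\mathcal Q_x$. We call $(P,G)$ the *instance*. An MDP is *compatible* with the instance if it satisfies the variance bound and produces $(P,G)$ under some stationary attack.

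For a finite measure $\nu$ on $\mathbb R$, define its mass $|\nu|$, its mean $m(\nu)=\int y\,d\nu/|\nu|$, and its energy $\mathcal E(\nu)=\int(y-m(\nu))^2d\nu$. For $\kappa\ge0$ put $\varepsilon_\kappa=(1+\kappa)\varepsilon$ and $v_\kappa=(1+\kappa)(1-\varepsilon)\bar\sigma^2$, and let
$$I_\kappa(G)=\{m(\nu):\ \nu\le G,\ |\nu|\ge1-\varepsilon_\kappa,\ \mathcal E(\nu)\le v_\kappa\}.$$
Scaling $\nu$ down preserves its mean and lowers its energy, so we may always take $|\nu|=1-\varepsilon_\kappa$. Hence $\prod_xI_0(G_x)$ is exactly the set of mean rewards of compatible MDPs. Define
$$\mathrm{Reg}_\kappa(\pi)=\sup_{R\in\prod_xI_\kappa(G_x)}\mathrm{Loss}_R(\pi),\qquad \mathrm{OPT}_\kappa=\inf_\pi\mathrm{Reg}_\kappa(\pi),\qquad \mathrm{OPT}=\mathrm{OPT}_0 .$$
The slack $\kappa$ absorbs sampling fluctuations in the corruption fraction and the variance. By Lemma 2,
$$\lim_{\kappa\to0}\mathrm{OPT}_\kappa=\mathrm{OPT}\le\frac{2H\bar\sigma\sqrt\varepsilon}{1-2\varepsilon}.\tag{1}$$

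Fix $\varepsilon,\bar\sigma,\gamma$. A learner is **$K$-competitive** if, given $\kappa,\zeta,\delta\in(0,1)$, the following holds for every MDP and stationary attack with probability at least $1-\delta$. It outputs $\hat\pi$ with
$$\mathrm{Loss}(\hat\pi)\le K\cdot\mathrm{OPT}_\kappa+\zeta,$$
using a number of samples polynomial in $|\mathcal X|,\bar R,1/\lambda_{\min},t_{\rm mix},1/\kappa,1/\zeta,1/\delta$. It is **efficient** if its running time is polynomial in the same quantities.

**Problem 1.** Find the smallest $K$ for which a $K$-competitive learner exists, and the smallest $K$ for which an efficient one exists.

**Challenges.** Worst-case optimality gives no finite $K$. Take one state, two actions, $\varepsilon<1/24$ and $c=\bar\sigma/(3\sqrt\varepsilon)$. Action 1 is observed to pay $c$ with probability $4\varepsilon$, and $0$ otherwise. Action 2 always pays $\varepsilon c$. Every compatible MDP has $R(1)\ge3\varepsilon c$ and $R(2)=\varepsilon c$, so $\mathrm{OPT}=0$. The estimator of [1, 2] clips at least the top $12\varepsilon$ fraction of the data, so its estimate of $R(1)$ tends to $0$. The greedy policy then loses at least $\frac23H\bar\sigma\sqrt\varepsilon$.

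The lower bound faces a different obstacle. Regret is convex in the occupancy measure, so a learner that cannot decide between two policies can hedge by mixing them. Hardness of evaluating regret therefore does not by itself make learning hard.

## 3 Robust Policy Learning by Midpoints

Our algorithm has two components.

• **Idea 1: Slide the Trimming Window.** For $t\in[0,\varepsilon_\kappa]$, remove the lowest $t$ and the highest $\varepsilon_\kappa-t$ of the mass of $G$. Call the remainder a *window*. Lemma 1 shows that $I_\kappa(G)$ consists of the means of the windows with energy at most $v_\kappa$. For an empirical law on $n$ points, the mean is piecewise affine in $t$ and the energy is piecewise quadratic, with $O(n)$ pieces. The extreme points of $I_\kappa$ can thus be found by sorting.

• **Idea 2: Plan at the Midpoint.** We use the midpoint of these extreme points as the reward. Every plausible error then has an equally plausible opposite.

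**Algorithm 1 (`Mid-Q`).** The inputs are $\varepsilon,\bar\sigma,\delta$ and a visit count $n$. Set $\rho=c_0\sqrt{\log(|\mathcal X|n/\delta)/n}$ for a universal constant $c_0$, and $\xi=\rho/\sqrt\varepsilon$.

1. Follow $\mu$ until each pair has been visited $n$ times. Let $\hat G_x$ be the empirical law of the first $n$ rewards observed at $x$.
2. Let $\hat I_x$ be the convex hull of $I_{6\xi}(\hat G_x)$, or $\{0\}$ if that set is empty. Let $\hat m(x)$ be its midpoint.
3. Continue until each pair has been visited $n$ more times, recording the next states.
4. Run the planner of Fact 2 on these transitions with the reward table $\hat m$, and output its policy.

### 3.1 Main Results for Mid-Q

Write $B=\bar R+\bar\sigma/(1-2\varepsilon)$.

**Theorem 1.** *Suppose Assumption 1 holds and $\xi\le(1-2\varepsilon)/24$. Let $\kappa=12\xi$. Under any stationary attack, with probability at least $1-\delta$, `Mid-Q` uses $O\big((n+t_{\rm mix}\log(2|\mathcal X|/\delta))/\lambda_{\min}\big)$ samples and*
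$$\mathrm{Loss}(\hat\pi)\le2\,\mathrm{OPT}_\kappa+\widetilde O\!\left(\frac{B}{(1-\gamma)^{3/2}\sqrt n}\right).$$
*The same holds for a history-dependent attack, taking $\mathcal Q_x$ to be the empirical law of the values injected during the first $n$ visits to $x$. In particular, there is an efficient $2$-competitive learner.*

**Discussion of Theorem 1.** By Lemma 2, the first term is $O(H\bar\sigma\sqrt\varepsilon)$ when $\varepsilon$ is bounded away from $1/2$. So the worst-case order of [2] is retained, now for the loss of the policy. If one policy is optimal in all compatible MDPs, the loss tends to zero. The algorithm needs neither $\lambda_{\min}$ nor $t_{\rm mix}$.

**Fundamental Lower Bound.** The next result shows that $\mathrm{OPT}$ is the right benchmark.

**Theorem 2.** *(a) For every instance, learner and sample size, the supremum of $\mathbb E\,\mathrm{Loss}(\hat\pi)$ over compatible MDPs is at least $\mathrm{OPT}$. (b) There is a $1$-competitive learner.*

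**Proof Sketch of Theorems 1 and 2.** With only two moments, the empirical variance does not concentrate at any uniform rate, so the true mean could fail our energy test. Lemma 3 repairs this by thinning the tails of a window. The energy then grows by a factor of at most $1+\xi$, while the mean moves by $\widetilde O(\bar\sigma/\sqrt n)$. Up to this error, the estimated box $\prod_x\hat I_x$ lies between the convex hulls of $\prod_xI_0(G_x)$ and $\prod_xI_\kappa(G_x)$. Planning at its midpoint gives the factor $2$. Minimizing regret over all its vertices gives the factor $1$. See Appendices B and C.

## 4 The Factor Two Is Optimal

The learner in Theorem 2(b) takes exponential time. Our main result is that none of its advantage can be recovered efficiently.

**Theorem 3.** *Fix any rational $\varepsilon\in(0,1/2)$, $\gamma\in(0,1)$ and $\bar\sigma>0$, and any $\eta>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no efficient learner is $(2-\eta)$-competitive. This holds even if the learner is given $(P,G)$ and the number of actions is a constant depending on $\eta$.*

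**Main Takeaway.** The answers to Problem 1 are $1$ and $2$. Acting greedily on one well-chosen robust estimate already gives the best competitive ratio available in polynomial time.

The reduction also settles the corresponding optimization problem.

**Corollary 1.** *Given an explicit polytope $\mathcal P$ and a box $\mathcal B$, consider minimizing $\max_{R\in\mathcal B}\max_{d'\in\mathcal P}\langle d'-d,R\rangle$ over $d\in\mathcal P$. The midpoint rule [7] finds a $2$-approximate minimizer. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm finds a $(2-\eta)$-approximate one.*

**Proof Sketch of Theorem 3.** The agent first chooses one of $N$ branches. Branch $j$ pays an unknown amount in $[-\frac12,\frac12]$, plus a bonus tied to a formula $\varphi_j$. The bonus can be nearly $1$ if $\varphi_j$ is satisfiable, and is nearly $0$ otherwise. Suppose exactly one formula is satisfiable. Choosing its branch keeps regret near $1$: one may miss the bonus, or a better payment elsewhere, but not both. Any other branch can miss both, for a regret near $2$. A learner that beats $2$ must therefore put noticeable probability on the satisfiable formula. For large $N$ hedging cannot achieve this, so the learner lets us prune a search for a satisfying assignment. See Appendix D.

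### 4.1 Extension to Corrupted Next States

Now let each observed next state also be replaced with a known probability $\varepsilon'\in(0,1/2)$, as in [2]. We take the two corruptions to be independent and stationary. We assume a generative model, so that visit frequencies carry no information about $P$.

If $\widetilde P$ is the observed kernel, the compatible kernels are those with $(1-\varepsilon')P\le\widetilde P$. We extend the supremum in $\mathrm{Reg}_\kappa$ to these kernels and allow finite mixtures of policies. Theorem 2(a) then holds with the same proof. Let
$$\Psi=\frac{H\bar\sigma\sqrt\varepsilon}{1-2\varepsilon}+H^2B\varepsilon' .$$
For $\varepsilon$ bounded away from $1/2$, this is the order of the corruption term in [2].

**Theorem 4.** *(a) There is a $1$-competitive learner. There is also an efficient learner with $\mathrm{Loss}(\hat\pi)\le2\,\mathrm{OPT}_\kappa+O(\varepsilon'H\Psi)+\zeta$.*

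*(b) There is a universal $\varepsilon_0>0$ such that, for all rational $\varepsilon'\in(0,\varepsilon_0]$ and $\gamma\in(0,1)$ and every constant $b$, no efficient learner is $|\mathcal S|^b$-competitive unless $\mathsf{NP}=\mathsf{RP}$.*

**Main Takeaway.** In worst-case bounds, corrupted states add one more error term. Instance by instance, they raise the efficient ratio from $2$ to beyond every polynomial. The reason is that uncertain transitions multiply along a path, which amplifies hardness. See Appendix E.

## 5 Conclusion and Future Work

We determined the best policy guarantee on each instance of reward-corrupted RL, and showed that polynomial time costs exactly a factor of two unless $\mathsf{NP}=\mathsf{RP}$. Our hard instances use stochastic transitions. We leave open deterministic environments, including the related min–max regret shortest path problem, as well as function approximation.

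## References

[1] S. Maity, A. Mitra. Corruption-tolerant asynchronous Q-learning with near-optimal rates. ICML 2026; arXiv:2509.08933.

[2] S. Maity, A. Mitra. Robust asynchronous Q-learning under reward and state corruption via batching. arXiv:2607.20822, 2026.

[3] G. Lugosi, S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.*, 2021.

[4] J. Horowitz, C. Manski. Identification and robustness with contaminated and corrupted data. *Econometrica*, 1995.

[5] C. Manski. Minimax-regret treatment choice with missing outcome data. *J. Econometrics*, 2007.

[6] A. Kasperski, P. Zieliński. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Inform. Process. Lett.*, 2006.

[7] E. Conde. A 2-approximation for minmax regret problems via a mid-point scenario optimal solution. *Oper. Res. Lett.*, 2010.

[8] I. Averbakh, V. Lebedev. On the complexity of minmax regret linear programming. *European J. Oper. Res.*, 2005.

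[9] H. Xu, S. Mannor. Parametric regret in uncertain Markov decision processes. CDC 2009.

[10] A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete Comput. Geom.*, 2002.

[11] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

[12] G. Li, Y. Wei, Y. Chi, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Oper. Res.*, 2024.

[13] G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Sample complexity of asynchronous Q-learning: sharper analysis and variance reduction. *IEEE Trans. Inform. Theory*, 2022.

[14] A. Samorodnitsky, L. Trevisan. A PCP characterization of NP with optimal amortized query complexity. STOC 2000.

[15] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.

[16] J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.

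[17] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

## Appendix A: Useful Facts and Results

**Fact 1** (relative deviations; [11, Theorem 5.1]). Let $\hat G$ be the empirical law of $n\ge2$ independent draws from $G$. For a class of sets of bounded VC dimension, with probability at least $1-\delta$ every set $E$ in the class satisfies
$$\Big|\sqrt{\hat G(E)}-\sqrt{G(E)}\Big|=O\Big(\sqrt{\log(n/\delta)/n}\Big).$$

**Fact 2** ([12]). There is a polynomial-time planner with the following guarantee. Given a reward table in $[0,1]$ and $n$ independent next states for each pair, it outputs a policy of loss at most $\zeta\in(0,H]$ with probability at least $1-\delta$, provided $n\ge CH^3\zeta^{-2}\log(|\mathcal X|H/(\zeta\delta))$.

**Fact 3** ([13]). Under Assumption 1, from any starting pair, $t\ge Ct_{\rm mix}\log(2|\mathcal X|/\delta)/\lambda_{\min}$ steps visit every pair at least $\lambda_{\min}t/2$ times, with probability at least $1-\delta$.

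**Fact 4** ([14]). Fix an integer $q\ge1$ and let $k=q^2+2q$. There is a polynomial-time map from formulas $\varphi$ to lists $\Phi$ of constraints, each on $k$ Boolean variables, with two properties. If $\varphi$ is satisfiable, some assignment satisfies a fraction at least $1-2^{-q^2}$ of $\Phi$. Otherwise every assignment satisfies a fraction at most $2\cdot2^{-q^2}$. By adding dummy variables, we may take the $k$ variables of each constraint to be distinct.

**Fact 5** ([15]). If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula with probability at least $1/2$, then $\mathsf{NP}=\mathsf{RP}$.

**Fact 6** ([16]). Let $\mathrm{cut}$ denote the largest fraction of a graph's edges in a cut. There are constants $0<c_1<c_2\le1$ such that distinguishing $\mathrm{cut}\ge c_2$ from $\mathrm{cut}\le c_1$ is NP-hard.

We also use two elementary bounds. Changing the rewards by at most $\Delta$ changes any loss by at most $2H\Delta$. Changing each row of the kernel by at most $D$ in $\ell_1$ changes any occupancy measure by at most $\sum_t\gamma^ttD\le H^2D$ in $\ell_1$.

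## Appendix B: Analysis of the Sliding-Window Estimator

Throughout, $\varepsilon_\kappa<1/2$. The window $\nu_t$ is the image of Lebesgue measure on $(t,t+1-\varepsilon_\kappa)$ under the quantile function $G^{-1}$. It satisfies $\nu_t\le G$.

**Lemma 1.** *Every $m\in I_\kappa(G)$ is the mean of a window with energy at most $v_\kappa$.*

*Proof.* Let $\nu$ witness $m\in I_\kappa(G)$, with $|\nu|=1-\varepsilon_\kappa$. Among measures below $G$ with this mass, the two extreme windows have the smallest and largest means, possibly infinite. When such a mean is finite, only that window attains it. The map $t\mapsto m(\nu_t)$ is continuous into $[-\infty,\infty]$, so $m(\nu_t)=m$ for some $t$.

If $t\in\{0,\varepsilon_\kappa\}$, then $\nu=\nu_t$. Otherwise $a=G^{-1}(t)$ and $b=G^{-1}(t+1-\varepsilon_\kappa)$ are finite. The window equals $G$ on $(a,b)$ and vanishes outside $[a,b]$. Hence
$$\int(y-a)(y-b)\,d(\nu-\nu_t)\ge0 .$$
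The masses and means of $\nu$ and $\nu_t$ agree, so $\mathcal E(\nu_t)\le\mathcal E(\nu)$. ∎

**Lemma 2.** *The diameter of $I_\kappa(G)$ is at most $2\sqrt{\varepsilon_\kappa v_\kappa}/(1-2\varepsilon_\kappa)$. If $I_0(G)$ is nonempty, the infimum and supremum of $I_\kappa(G)$ tend to those of $I_0(G)$ as $\kappa\to0$.*

*Proof.* Let $\nu,\nu'$ be witnesses of mass $1-\varepsilon_\kappa$, with means $m,m'$. Their minimum $\omega$ has mass at least $1-2\varepsilon_\kappa$, so $|\nu-\omega|\le\varepsilon_\kappa$. By Cauchy–Schwarz,
$$\Big|\int(y-m)\,d\omega\Big|=\Big|\int(y-m)\,d(\nu-\omega)\Big|\le\sqrt{\varepsilon_\kappa v_\kappa}.$$
The same holds for $m'$, and subtracting gives the first claim.

Now take witnesses $\nu_j$ for a sequence $\kappa_j\to0$. Their second moments are uniformly bounded, by the first claim. Along a subsequence, the densities $d\nu_j/dG\in[0,1]$ converge weak-$*$ in $L^\infty(G)$. The masses converge, the means converge by uniform integrability, and the second moment is lower semicontinuous. So the limiting mean lies in $I_0(G)$. As $I_0\subseteq I_\kappa$, the second claim follows. ∎

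Loss is convex in $R$, so $\mathrm{Reg}_\kappa$ depends only on the infimum and supremum of each $I_\kappa(G_x)$. A policy optimal for the midpoints has regret at most $H$ times the largest diameter. This proves (1).

Call two laws $G,G'$ *$\rho$-close* if $|\sqrt{G(E)}-\sqrt{G'(E)}|\le\rho$ whenever $E$ is an interval or the complement of one.

**Lemma 3 (Stability).** *Let $\rho=\xi\sqrt\varepsilon$, where $0<\xi\le1/3$, $\kappa\le1$ and $\varepsilon_{\kappa+6\xi}<1/2$. If $G$ and $G'$ are $\rho$-close, every point of $I_\kappa(G)$ is within*
$$\Delta=34\,\bar\sigma\rho\,\big(1+\ln(1/\rho)\big)$$
*of a point of $I_{\kappa+6\xi}(G')$.*

*Proof.* **Step 1: Transfer the window.** Translate so that the given point is $0$. By Lemma 1 it is the mean of a window $\nu=\psi G$ of energy at most $v:=v_\kappa\le2\bar\sigma^2$. The density $\psi$ can be chosen so that its level sets $E_u=\{\psi>u\}$, $0<u<1$, are intervals. Put $\nu''=\psi G'$.

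For an interval $E$ we have $\nu(E)=\int_0^1G(E\cap E_u)\,du$, and also $1-|\nu|=\int_0^1G(E_u^c)\,du$. The same formulas hold for $\nu''$ and $G'$. The triangle inequality in $L^2(du)$ gives
$$\Big|\sqrt{\nu(E)}-\sqrt{\nu''(E)}\Big|\le\rho,\qquad 1-|\nu''|\le\big(\sqrt{\varepsilon_\kappa}+\rho\big)^2.\tag{2}$$

**Step 2: Thin the tails.** Let $c=(1+1/\xi)\rho^2$ and
$$\phi(z)=\max\{(\sqrt z-\rho)_+^2,\ z-c\}.$$
This function is nondecreasing and $1$-Lipschitz, and $\phi(0)=0$. For $y\ge0$ let $F(y)=\nu((y,\infty))$ and $F''(y)=\nu''((y,\infty))$. Define $\nu'$ on $(0,\infty)$ by the tail function $F'=\phi\circ F''$. Define it in the same way on $(-\infty,0)$, and keep the atom of $\nu''$ at $0$. The Lipschitz property gives $\nu'\le\nu''\le G'$.

Each side loses mass at most $c$. By (2),
$$1-|\nu'|\le\varepsilon\big(1+\kappa+(2\sqrt2+2)\xi+3\xi^2\big)\le\varepsilon_{\kappa+6\xi}.$$
Also by (2), $(\sqrt{F''}-\rho)_+^2\le F$ and $F''\le(\sqrt F+\rho)^2\le(1+\xi)F+c$. Thus $F'\le(1+\xi)F$, and likewise on the negative side. Therefore
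$$\mathcal E(\nu')\le\int y^2d\nu'\le(1+\xi)v_\kappa\le v_{\kappa+6\xi},$$
so $m(\nu')\in I_{\kappa+6\xi}(G')$.

**Step 3: Bound the mean.** We have $|\sqrt{F'}-\sqrt F|\le2\rho$ and $F'\le2F$. Hence $|F'-F|\le\min\{F,5\rho\sqrt F\}$. Since $F(y)\le\min\{1,v/y^2\}$, splitting the integral at $\sqrt v$ and $\sqrt v/\rho$ gives
$$\int_0^\infty|F'-F|\,dy\le\rho\sqrt v\,\big(6+5\ln(1/\rho)\big).$$
The negative side obeys the same bound. As $\int y\,d\nu=0$ and $|\nu'|\ge1/2$, we get $|m(\nu')|\le4\sqrt2\,\bar\sigma\rho\,(6+5\ln(1/\rho))\le\Delta$. ∎

## Appendix C: Proofs of Theorems 1 and 2

**Step 1: The good event.** We may generate the trajectory by drawing in advance, for each pair and each of the two phases, independent sequences of clean rewards, corruption coins and next states. Each visit uses the next entry.

Under a stationary attack, $\hat G_x$ is then the empirical law of $n$ independent draws from $G_x$. By Fact 1, with probability at least $1-\delta/3$, the laws $\hat G_x$ and $G_x$ are $\rho$-close for every $x$.

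For a history-dependent attack, apply Fact 1 instead to the coins and clean rewards, with the events "clean, with reward in $E$" and "corrupted". Write $G_x(E)=a+b$ and $\hat G_x(E)=\hat a+\hat b$ for the clean and corrupted parts. Here $b=\varepsilon\mathcal Q_x(E)$ and $\hat b=\hat\varepsilon\mathcal Q_x(E)$, where $\hat\varepsilon$ is the realized corruption fraction. For $c_0$ large, both $|\sqrt a-\sqrt{\hat a}|$ and $|\sqrt b-\sqrt{\hat b}|$ are at most $\rho/\sqrt2$. The triangle inequality in $\mathbb R^2$ again gives $\rho$-closeness.

**Step 2: Compare the boxes.** The hypothesis on $\xi$ gives $\kappa\le1/2$ and $1-2\varepsilon_\kappa\ge(1-2\varepsilon)/2$. Apply Lemma 3 in both directions. Every point of $I_0(G_x)$ is within $\Delta$ of $I_{6\xi}(\hat G_x)$, and every point of that set is within $\Delta$ of $I_\kappa(G_x)$.

Let $\widehat{\mathrm{Reg}}(\pi)$ be the largest loss of $\pi$ over the box $\prod_x\hat I_x$. By convexity of the loss in $R$, every $\pi$ satisfies
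$$\mathrm{Reg}_0(\pi)\le\widehat{\mathrm{Reg}}(\pi)+2H\Delta,\qquad\widehat{\mathrm{Reg}}(\pi)\le\mathrm{Reg}_\kappa(\pi)+2H\Delta.\tag{3}$$
Lemma 2 also gives $\|\hat m\|_\infty=O(B)$.

**Step 3: Reflect through the midpoint.** The second-phase transitions are independent of $\hat m$. By Fact 2, after rescaling, with probability at least $1-\delta/3$ the output $\hat\pi$ has loss at most $\zeta_n=\widetilde O(BH^{3/2}/\sqrt n)$ for the rewards $\hat m$.

We now use the argument of [6, 7]. If $\hat m+h$ lies in the box, so does $\hat m-h$. For any policy $\pi$,
$$\langle d^\pi-d^{\hat\pi},\hat m+h\rangle=\langle d^{\hat\pi}-d^\pi,\hat m-h\rangle+2\langle d^\pi-d^{\hat\pi},\hat m\rangle\le\widehat{\mathrm{Reg}}(\pi)+2\zeta_n .$$
Adding the loss of $\pi$ under $\hat m+h$ gives $\widehat{\mathrm{Reg}}(\hat\pi)\le2\widehat{\mathrm{Reg}}(\pi)+2\zeta_n$. By (3),
$$\mathrm{Loss}(\hat\pi)\le\mathrm{Reg}_0(\hat\pi)\le2\,\mathrm{OPT}_\kappa+6H\Delta+2\zeta_n .$$
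Fact 3, applied to each phase, bounds the number of samples. For prescribed $\kappa$ and $\zeta$, the first phase needs polynomially many visits, and the length of the second can be chosen from $\|\hat m\|_\infty$. This proves Theorem 1. ∎

**Proof of Theorem 2.** (a) All compatible MDPs, with their respective attacks, generate data with the same law. So $\mathbb E\,d^{\hat\pi}$ is the same for all of them. By convexity it equals $d^\pi$ for some policy $\pi$. Loss is affine in the occupancy measure, so the supremum in question is $\mathrm{Reg}_0(\pi)\ge\mathrm{OPT}$.

(b) Replace the last step of `Mid-Q` by minimizing the largest loss over $\prod_x\hat I_x$ under the empirical kernel. This is a linear program with one regret constraint for each vertex of the box. With high probability, each row of the empirical kernel has $\ell_1$ error $\widetilde O(\sqrt{|\mathcal S|/n})$. By (3) and the occupancy bound of Appendix A,
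$$\mathrm{Loss}(\hat\pi)\le\mathrm{OPT}_\kappa+4H\Delta+\widetilde O\big(BH^2\sqrt{|\mathcal S|/n}\big).\qquad∎$$

## Appendix D: Proof of Theorem 3

We may assume $\eta\le1$. Put $N=2\lceil4/\eta\rceil$. Choose $q\ge9$ so large that $\beta=3/\sqrt q$ satisfies
$$\frac{(2-\eta)(1+\beta)^2+\beta}{2-\beta}\le1-\frac\eta4 .\tag{4}$$

**Step 1: From constraints to a bonus.** Let $\Phi$ be obtained from $\varphi$ by Fact 4. Identify a constraint $C$ with its set of accepted strings in $\{\pm1\}^k$. For a vector $r$ with entries in $[-1,1]$, indexed by the variables, let $r_C$ be its restriction to the variables of $C$. Define
$$g_C(r)=\max_{a\in C\cup\{0\}}\frac{\langle a,r_C\rangle}{k},\qquad g_\Phi(r)=\mathbb E_{C\in\Phi}\,g_C(r)\in[0,1].$$

**Lemma 4.** *If $\varphi$ is satisfiable, then $g_\Phi(r^*)\ge1-\beta$ for some $r^*$. Otherwise $g_\Phi(r)\le\beta$ for every $r$.*

*Proof.* In the first case take the assignment from Fact 4. In the second, put $\theta=q^{-1/2}$ and assign independent signs to the variables, with means $\theta r$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, the variables of $C$ take the value $a$ with probability
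$$2^{-k}\prod_{i=1}^k\big(1+\theta a_i(r_C)_i\big)\ge2^{-k}\exp\big(\theta\langle a,r_C\rangle-\theta^2k\big).$$
The expected fraction of satisfied constraints is at most $2^{1-q^2}$. Accounting also for the option $a=0$, we obtain
$$\mathbb E_C\,e^{\theta k\,g_C(r)}\le1+2^{2q+1}e^{\theta^2k}\le2^{2q+2}e^{\theta^2k}.$$
By Jensen's inequality, $g_\Phi(r)\le\theta+\frac{(2q+2)\ln2}{\theta k}\le\theta+\frac2{\theta q}=\beta$. ∎

**Step 2: MDP construction.** Let $\varphi_1,\dots,\varphi_N$ be formulas, of which exactly one, $\varphi_{j^*}$, is satisfiable. Let $\Phi_1,\dots,\Phi_N$ be their constraint lists, on disjoint sets of variables. The MDP has four layers.

- At the root $s_0$, the agent chooses $j\in\{1,\dots,N\}$. With probability $1/(2N+1)$ it moves to a delay state leading to the leaf $\mathrm{flag}_j$. For each $i$, with probability $2/(2N+1)$ it moves to a uniformly random constraint of $\Phi_i$. It enters an *active* copy of that constraint if $i=j$, and a *passive* copy otherwise.
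- At an active copy of $C$, the agent chooses $a\in C\cup\{0\}$. At a passive copy, $a=0$. A uniformly random variable $u$ of $C$ is drawn, and then a sign $z$ with mean $a_u$. The agent moves to the leaf $(u,z)$.
- Every leaf leads to a rest state.
- The rest state stays put or returns to the root, each with probability $1/2$.

The observed reward is $\pm\bar\sigma$ with equal probabilities at the leaves, and $0$ elsewhere. To equalize the action sets, add copies of existing actions with constant observed reward $-\bar\sigma$. Replacing a copy by its original never increases the loss, so we ignore the copies.

Let the behavior policy be uniform. From any state, the chain is at rest three steps later with probability at least $1/8$. So Assumption 1 holds, $t_{\rm mix}=O(1)$, and $1/\lambda_{\min}$ is polynomial. A trajectory can be simulated without knowing $j^*$.

Away from the leaves, $I_\kappa=\{0\}$. At a leaf, $I_\kappa=[-w_\kappa,w_\kappa]$ with $w_\kappa=\bar\sigma\varepsilon_\kappa/(1-\varepsilon_\kappa)$. Fix a constant $\kappa>0$ with $\varepsilon_\kappa<1/2$ and $w_\kappa\le(1+\beta)w_0$.

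**Step 3: Values.** The expected discounted number $\Gamma\ge\gamma^2$ of visits to leaves does not depend on the policy. Put $U_\kappa=2\Gamma w_\kappa/(2N+1)$. Any rewards in the box can be written as
$$R(\mathrm{flag}_j)=w_\kappa f_j,\qquad R(u,z)=w_\kappa(\bar r_u+zr_u),$$
with $f_j,r_u\in[-1,1]$. The law of the drawn variable $u$ does not depend on the policy; this is the purpose of the passive copies. So a policy that chooses $j$ at the root and $a_C$ at the active constraints has value
$$U_\kappa\left(\frac{f_j}2+\mathbb E_{C\in\Phi_j}\frac{\langle a_C,r_C\rangle}k\right)+\text{(a term independent of the policy)}.\tag{5}$$

Consider the policy that chooses $j^*$ and then always $a=0$. By (5), its loss is
$$U_\kappa\max_j\Big[\tfrac12(f_j-f_{j^*})+g_{\Phi_j}(r)\Big].$$
The bracket is at most $1$ for $j=j^*$. For $j\ne j^*$ it is at most $1+\beta$, by Lemma 4. Hence
$$\mathrm{OPT}_\kappa\le(1+\beta)^2U_0.\tag{6}$$

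Next, using the parametrization with $\kappa=0$, define one compatible MDP $M^*$. Set $\bar r=0$, $f_{j^*}=1$, and $f_j=-1$ for $j\ne j^*$. Set $r=r^*$ on the variables of $\Phi_{j^*}$, and $r=0$ on the others. The optimal value of $M^*$ is at least $(\frac32-\beta)U_0$. Choosing any $j\ne j^*$ gives $-\frac12U_0$. Values are affine in the root's action probabilities. So a policy that chooses $j^*$ with probability $p$ has
$$\mathrm{Loss}_{M^*}\ge(1-p)(2-\beta)U_0.\tag{7}$$

**Step 4: The learner reveals $j^*$.** Run an efficient $(2-\eta)$-competitive learner on simulated data, with $\kappa$ as above and a constant accuracy $\zeta\le2\beta\gamma^2w_0/(2N+1)\le\beta U_0$. The data have the law generated by $M^*$ under a stationary attack. By (4), (6) and (7), with probability at least $1-\delta$ the output chooses $j^*$ with probability at least $\eta/4\ge2/N$. At most $N/2$ indices can receive this much probability. We have thus discarded half of the formulas and kept the satisfiable one.

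**Step 5: Search.** We finish with a standard pruning argument. Let $\varphi$ have $\ell$ variables and a unique satisfying assignment. Maintain a list of at most $N/2$ distinct prefixes of equal length, starting with the empty prefix.

In each round, extend every prefix by both values of the next variable. Substitute the results into $\varphi$, and pad to $N$ formulas with an unsatisfiable one. If the list contained the correct prefix, exactly one of these formulas is satisfiable. Apply Step 4 with $\delta=1/(4\ell)$, stopping the learner at its polynomial time bound, to return to at most $N/2$ prefixes.

After $\ell$ rounds, the list contains the satisfying assignment with probability at least $3/4$. By Fact 5, $\mathsf{NP}=\mathsf{RP}$. ∎

**Proof of Corollary 1.** In Step 4, replace the learner by the assumed algorithm, applied to the occupancy polytope and the box $\prod_xI_0(G_x)$. Its output is the occupancy measure of a policy with $\mathrm{Reg}_0\le(2-\eta)\mathrm{OPT}$. If it succeeds only with probability $2/3$, average the root probabilities over $O(\log\ell)$ independent runs. With high probability $j^*$ then receives weight at least $\eta/8$, and we use $N=2\lceil8/\eta\rceil$. ∎

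## Appendix E: Proof of Theorem 4

### E.1 Part (a)

**Step 1: Estimate the compatible models.** Estimate the rewards as before, and let $\hat P$ be the empirical observed kernel. With high probability, its rows are within $D_n=\widetilde O(\sqrt{|\mathcal S|/n})$ of those of $\widetilde P$ in $\ell_1$.

Suppose a row satisfies $(1-\varepsilon')P\le\widetilde P$. Then $\min\{(1-\varepsilon')P,\hat P\}$ has mass at least $1-\varepsilon'-D_n$. Increase its mass to $1-\varepsilon'$ while staying below $\hat P$, and normalize. The result is compatible with $\hat P$ and within $4D_n$ of $P$. The same holds with $\hat P$ and $\widetilde P$ exchanged.

Let $\widehat{\mathcal M}$ be the set of models with rewards in $\prod_x\hat I_x$ and kernels compatible with $\hat P$. Define $\widehat{\mathrm{Reg}}$ using this set. Then (3) holds with an additional error $O(BH^2D_n)$. Approximately minimizing $\widehat{\mathrm{Reg}}$ by exhaustive search over finite nets gives a $1$-competitive learner.

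**Step 2: A midpoint Bellman operator.** For $V\in\mathbb R^{\mathcal S}$, the backup $R(x)+\gamma P(\cdot|x)V$ ranges over an interval as the model ranges over $\widehat{\mathcal M}$. Its endpoints are found by sorting $V$. Let $Q_V(x)$ be its midpoint. The map $V\mapsto\max_aQ_V(\cdot,a)$ is a $\gamma$-contraction. Let $V$ be its fixed point and let $\hat\pi$ be greedy for $Q_V$.

Put $A(s,a)=Q_V(s,a)-V(s)$. Then $A\le0$, with equality on the actions of $\hat\pi$. For $M=(R,P)\in\widehat{\mathcal M}$ put $h_M=R+\gamma PV-Q_V$. Telescoping gives, for every policy or mixture $\pi$,
$$J_M(\pi)=V(s_0)+\langle d^\pi_M,A+h_M\rangle .$$
The set $\widehat{\mathcal M}$ is a product over pairs, and $Q_V$ is the midpoint at each pair. So some $M'\in\widehat{\mathcal M}$ has $h_{M'}=-h_M$. Consequently
$$J_M(\pi)-J_M(\hat\pi)\le\langle d^\pi_M-d^{\hat\pi}_M,h_M\rangle,\qquad \langle d^\pi_{M'}-d^{\hat\pi}_{M'},h_M\rangle\le J_{M'}(\hat\pi)-J_{M'}(\pi).$$

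The rows of the two kernels differ by at most $4\varepsilon'$ in $\ell_1$. The two inner products therefore differ by at most $8\varepsilon'H^2\|h_M\|_\infty$. Since $\|V\|_\infty=O(HB)$, Lemma 2 gives $H\|h_M\|_\infty=O(\Psi)$. Adding the loss of $\pi$ in $M$ yields
$$\widehat{\mathrm{Reg}}(\hat\pi)\le2\widehat{\mathrm{Reg}}(\pi)+O(\varepsilon'H\Psi).$$
Stopping value iteration at residual $\zeta'$ adds at most $4H\zeta'$. Together with Step 1, this proves the claim. ∎

### E.2 Part (b)

Take the constants of Fact 6 and set $\varepsilon_0=(c_2-c_1)/30$. Given a graph on $\ell$ vertices, we specify an observed kernel $\widetilde P$. Each compatible row is within $\varepsilon'$ of the observed row in total variation, and its support is contained in that of the observed row.

**Step 1: Switches.** A switch is a chain of $L=\lceil\ln(1/\varepsilon')/\varepsilon'\rceil$ undecided states. From each, the observed kernel enters a lane $+$ with probability $\varepsilon'$, enters a lane $-$ with probability $\varepsilon'$, and otherwise continues. The lanes are deterministic, and all paths have equal length. A path still undecided at the end joins lane $+$. The output is the sign of the final lane.

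A compatible kernel can remove all probability of entering either lane during the $L$ steps. It can thus force the output $+$. It can also produce the output $-$ with probability $1-p_0$, where $p_0\le(1-\varepsilon')^L\le\varepsilon'$.

**Step 2: Blocks.** A block has entries $\pm$ and exits $\pm$. From entry $z$, the observed kernel acts as follows.

- With probability $2/3$, follow a deterministic path to exit $z$.
- Otherwise, draw a vertex $u$ proportionally to its degree and enter a first-layer switch labelled $(u,z)$. Let its output be $z'$.
- Then, with equal probabilities, enter the second-layer switch $(u,z')$, or the second-layer switch $(u',-z')$ for a random neighbor $u'$ of $u$. Its output is the exit.

Pad all paths to the same length. The *gain* of the block under a kernel is
$$\tfrac12\big(\mathbb E[\text{exit}\mid+]-\mathbb E[\text{exit}\mid-]\big).$$

Let $\alpha_u\in[-1,1]$ be half the difference between the mean outputs of the first-layer switches $(u,+)$ and $(u,-)$. Define $\alpha'_u$ likewise for the second layer. If the transitions outside the switches follow $\widetilde P$, the gain is
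$$\frac23+\frac13\,\mathbb E\,\frac{\alpha_u(\alpha'_u-\alpha'_{u'})}2=\frac23+\frac13\,\mathbb E\,\frac{(\alpha_u-\alpha_{u'})(\alpha'_u-\alpha'_{u'})}4,$$
where $(u,u')$ is a uniformly random oriented edge. A similar bilinear encoding of cuts appears in [17]. By Cauchy–Schwarz, and because a convex function on the cube is maximized at a vertex, the last expectation has absolute value at most $\mathrm{cut}$.

Each path makes at most two random transitions outside the switches. Changing them compatibly alters the gain by at most $4\varepsilon'$. So every compatible gain lies in
$$\Big[\tfrac13-4\varepsilon_0,\ \tfrac{2+\mathrm{cut}}3+4\varepsilon_0\Big],$$
and in particular is positive.

Conversely, let $\chi\in\{\pm1\}^\ell$ be a maximum cut. Steer each switch $(u,z)$ toward $z\chi_u$, and use $\widetilde P$ elsewhere. Then $\alpha=\alpha'=(1-p_0)\chi$, and the gain is at least $\frac{2+\mathrm{cut}}3-\varepsilon_0$.

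Put $g_1=\frac{2+c_1}3+4\varepsilon_0$ and $g_2=\frac{2+c_2}3-\varepsilon_0$. Then $g_1<g_2$. Fix a rational $g\in(g_1,g_2)$.

**Step 3: Amplification.** Connect $k$ blocks in series. By the Markov property, their gains multiply. The root has two actions $\pm$, leading to the entries of the first block. The final exits are reached at a fixed time $t_0=O(kL)$. They pay $\pm\frac12$ and lead to an absorbing state. The action $-$ also pays $W=\gamma^{t_0}g^k$ at the root. All other rewards on these paths are zero. At states other than the root, the second action pays $-1$ and jumps to the absorbing state, so it is dominated.

All observed rewards are constants, and so determine the true rewards. In every compatible MDP,
$$J(+)-J(-)=\gamma^{t_0}\prod_{i=1}^k\mathrm{gain}_i-W .$$
Run an efficient $|\mathcal S|^b$-competitive learner with $\zeta=W/8$ and $\delta=1/4$. Let $p$ be the probability that its output chooses $+$. When the learner succeeds, there are two cases.

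- If $\mathrm{cut}\le c_1$, the action $-$ is optimal in every compatible MDP, so $\mathrm{OPT}_\kappa=0$. Hence $p\,(1-(g_1/g)^k)\le1/8$.
- If $\mathrm{cut}\ge c_2$, always choosing $+$ has regret at most $W$, because gains are positive. So $\mathrm{OPT}_\kappa\le W$. Some compatible MDP has every gain at least $g_2$. The guarantee for that MDP gives $(1-p)\,((g_2/g)^k-1)\le|\mathcal S|^b+1/8$.

Since $|\mathcal S|=O(kL\ell)$, we can choose $k=O(\log\ell)$ so that $p\le1/4$ in the first case and $p\ge3/4$ in the second. Then $1/\zeta$ is polynomial in $\ell$, and the data can be simulated from $\widetilde P$. By Fact 6, $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$. ∎
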